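\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,pifont,tikz}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FPT}{\mathbf{FPT}}
\newcommand{\Wone}{\mathbf{W[1]}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ex}{ex}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{A Treewidth Dichotomy for the Supported Nondominated Vectors of Totally Unimodular Problems and a Conditional Lower Bound for Planar Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

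\begin{document}
\maketitle

\begin{abstract}\small
This paper studies the enumeration of all \emph{supported nondominated vectors} of integer programs with a totally unimodular constraint matrix, bounded variables and a fixed number $d\geq2$ of objectives. Let the support graph of the matrix be restricted to a minor-closed class. Assuming $\FPT\neq\Wone$, we prove that an output-polynomial time algorithm exists if and only if the class omits some planar graph. The supported efficient solutions, in contrast, can always be listed in output-polynomial time. The lower bound already holds for two objectives, binary variables, unary costs and the transposed incidence matrix of a planar network.

Moreover, under the same assumption, the construction shows that neither \emph{minimum bisection} nor \emph{densest $k$-subgraph} can be solved in polynomial time on planar graphs. Under the Exponential Time Hypothesis, it excludes the running time $n^{o(\sqrt{\log n})}$ for both problems.
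\end{abstract}

\section{Introduction}

Integer programs with a totally unimodular constraint matrix can be solved by linear programming~\cite{Schrijver}. The two standard examples come from networks. The incidence matrix of a directed graph describes flows. Its transpose describes node potentials and, with binary variables, minimum cuts and minimum weight closures~\cite{Picard}. The latter model selection under precedence constraints, for instance in mine planning and project selection.

With several conflicting objectives, one asks for \emph{efficient solutions} or for their images, the \emph{nondominated vectors}. Those that are optimal for a weighted sum with strictly positive weights are called \emph{supported}. In a totally unimodular problem, a supported solution is obtained from a single linear program. It is therefore natural to ask whether all supported solutions, and all supported vectors, can be listed in \emph{output-polynomial time}, that is, in time polynomial in the sizes of the input and the output~\cite{JYP}.

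For a fixed number of objectives, B\"okler and Mutzel~\cite{BM} showed that the extreme supported vectors can be listed in this time. The same is impossible for all nondominated vectors unless $\mathbf{P}=\mathbf{NP}$, even for bi-objective shortest paths~\cite{BEMM}. K\"onen and Stiglmayr~\cite{KS} gave an output-polynomial time algorithm for the supported efficient solutions of integer flow problems. They pointed out that this does not settle the case of supported vectors, because one vector can have exponentially many preimages, and they posed that case as an open question.

This paper examines their question for totally unimodular matrices in general. We classify instances by the \emph{support graph}, which joins a row to a column if the corresponding entry is nonzero. For every minor-closed class $\G$ of support graphs, and assuming $\FPT\neq\Wone$, the supported vectors can be listed in output-polynomial time exactly if $\G$ omits a planar graph (Theorem~\ref{thm:dichotomy}). The supported solutions can be listed in output-polynomial time for every $\G$. Hence the two tasks differ in complexity. Our hard instances use transposed incidence matrices, so the lower bound makes no statement about flow problems themselves.

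Without a restriction on the graph, hardness follows easily from the clique reduction for the partially ordered knapsack problem~\cite{JN}. See Aprile et al.~\cite{Aprile} for tractable cases of such problems under a bound on subdeterminants. The difficulty lies in the planar case, which is tied to two old questions.

The first concerns \emph{minimum bisection}. This problem is $\mathbf{NP}$-hard in general~\cite{GJS} and polynomially solvable on graphs of bounded treewidth~\cite{JKLS} and on grid graphs without holes~\cite{PS}. On planar graphs it has a bicriteria approximation scheme~\cite{FKM}. The second concerns \emph{densest $k$-subgraph}, which was studied by Corneil and Perl~\cite{CP}. It is $\mathbf{NP}$-hard on planar graphs if the subgraph must be connected~\cite{KB}. To our knowledge, it has remained open whether minimum bisection, or densest $k$-subgraph without the connectivity requirement, has a polynomial time algorithm on planar graphs. We prove that neither does unless $\FPT=\Wone$ (Theorems~\ref{thm:bisection} and~\ref{thm:densest}). We do not prove $\mathbf{NP}$-hardness.

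The approach has three steps. First, a clique instance is written as a planar flow problem with few arcs, in which each arc has a list of admissible values. Second, each node is replaced by a planar cylinder. Choosing one value on each incident arc forces a set of vertices of the cylinder, whose weight is a constant plus the \emph{square of the flow excess}. Third, one linear equation forces exactly one choice per arc. Its coefficients are exponential only in the number of arcs.

The first step is a flow version of Marx's grid tiling problem~\cite{Marx,Cygan}, and flows with restricted arc values also serve as a source of hardness in~\cite{BCW}. Deriving quasi-polynomial lower bounds from reductions of subexponential size goes back at least to~\cite{MV}. The new ingredient is the cylinder. Table~\ref{tab} collects the results on enumeration.

\begin{table}[htb]\footnotesize\centering
\caption{Existence of output-polynomial time algorithms for totally unimodular problems with a fixed number $d\geq2$ of objectives and support graph in a minor-closed class $\G$.}\label{tab}
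\begin{tabular}{l|ccc}
\toprule
 & $\G$ omits a planar graph & $\G$ contains all planar graphs & all graphs\\\midrule
supported solutions & \cmark$^1$ & \cmark$^1$ & \cmark$^1$\\
supported vectors & \cmark$^2$ & \xmark$^3$ & \xmark$^4$\\\bottomrule
\multicolumn{4}{l}{\scriptsize\rule{0pt}{3ex}$^1$ Lemma~\ref{lem:solutions}, extending~\cite{KS}. \quad $^2$ Theorem~\ref{thm:algorithm}. \quad $^3$ Unless $\FPT=\Wone$, Theorem~\ref{thm:hard}.}\\
\multicolumn{4}{l}{\scriptsize $^4$ Unless $\mathbf{P}=\mathbf{NP}$, by the reduction of~\cite{JN}, see Section~\ref{sec:vectors}.}
\end{tabular}
\end{table}

Section~\ref{sec:prelim} introduces the notation. Section~\ref{sec:hard} proves the lower bounds, including those for bisection and densest subgraphs. Section~\ref{sec:alg} presents the algorithms and completes the dichotomy. Section~\ref{sec:concl} closes with open questions.

\section{Multi-Objective Totally Unimodular Problems}\label{sec:prelim}

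Let $A\in\{0,\pm1\}^{m\times n}$ be totally unimodular and let $C\in\Z^{d\times n}$. Given finite integer bounds $b^-,b^+,l,u$, the \emph{multi-objective totally unimodular problem} is
\begin{equation}\tag{MOTU}\label{motu}
\min\{Cx\colon x\in\X\},\qquad
\X:=\{x\in\Z^n\colon b^-\leqq Ax\leqq b^+,\ l\leqq x\leqq u\},
\end{equation}
where $\leqq$ is the componentwise order. We assume $\X\neq\varnothing$ and write $L$ for the binary encoding length of the instance. The linear relaxation of $\X$ has integral vertices~\cite{Schrijver}. The polyhedron $\mathcal{P}:=\conv(C\X)+\R^d_{\geqq}$ is the \emph{upper image}.

\begin{definition}
A solution $x\in\X$ is \emph{supported efficient} if it minimizes $\lambda^\top Cx$ over $\X$ for some $\lambda\in\R^d$ with strictly positive entries. Its image $Cx$ is a \emph{supported nondominated vector}. The sets of these solutions and vectors are denoted by $\X_S$ and $\Y_S$.
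\end{definition}

The normal cone of a vertex of $\mathcal{P}$ is full-dimensional and lies in $\R^d_{\geqq}$, so every vertex belongs to $\Y_S$. An algorithm for $\Y_S$ is \emph{output-polynomial} if its running time is polynomial in $L+|\Y_S|$, and likewise for $\X_S$.

\begin{definition}
The \emph{support graph} $G(A)$ is the bipartite graph on the rows and columns of $A$ in which row $i$ and column $j$ are adjacent if $a_{ij}\neq0$. For a graph class $\G$, the problem $\mathrm{MOTU}(\G)$ consists of the instances with $G(A)\in\G$.
\end{definition}

A minor-closed class has bounded treewidth if and only if it omits some planar graph~\cite{RS}.

Let $D=(V,E)$ be a directed graph without loops. For $U\subseteq V$, let $\delta^+(U)$ and $\delta^-(U)$ be the sets of arcs leaving and entering $U$. We call $U$ \emph{closed} if $\delta^+(U)=\varnothing$. The closed sets correspond to the solutions of
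\begin{equation}\label{eq:closure}
-1\leq x_v-x_{v'}\leq0\quad\text{for }(v,v')\in E,\qquad x\in\{0,1\}^V.
\end{equation}
The matrix of this system is the transposed incidence matrix of $D$, which is totally unimodular. Its support graph arises from $D$ by subdividing every arc, so it is planar whenever $D$ is. For a function $w$ on $V$ we write $w(U):=\sum_{v\in U}w(v)$.

\begin{example}
Let $D$ have the arcs $(1,3)$ and $(2,3)$, let $w=(2,2,1)$, and take the objectives $w^\top x$ and $-w^\top x$. All five closed sets are optimal for $\lambda=(1,1)^\top$. Their weights are $0,1,3,3,5$, so $|\X_S|=5$ and $|\Y_S|=4$. The integer points $(2,-2)^\top$ and $(4,-4)^\top$ lie on the same face of $\mathcal{P}$ but are not attained.
\end{example}

The next section shows that such gaps are hard to detect.

\section{Output-Sensitivity Analysis for Planar Support Graphs}\label{sec:hard}

\subsection{Complexity Assumptions}

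We use two standard assumptions, for which we refer to~\cite{Cygan}. The assumption $\FPT\neq\Wone$ is equivalent to the following statement: for no computable function $g$ can the existence of a $k$-clique in a graph with $h$ vertices be decided in time $g(k)\,h^{O(1)}$. The stronger \emph{Exponential Time Hypothesis} (ETH) implies that $3$-colorability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$~\cite{IPZ}.

\begin{definition}
An instance of the \emph{planar exact closure} (PEC) problem consists of a simple planar acyclic digraph $D=(V,E)$, positive integer weights $w$ on $V$ and an integer $0\leq T\leq w(V)$. The question is whether some closed set $U$ has $w(U)=T$. The \emph{size} of the instance is $W:=w(V)$.
\end{definition}

Thus the weights are measured in unary. Note that $|V|\leq W$ and $|E|\leq3W$.

\subsection{Planar Flows with Lists}

Let $H$ be a simple graph on $\{0,\dots,h-1\}$ and let $k\geq2$. We construct a plane network $\Gamma$.

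Draw $k$ horizontal lines directed to the right and $k$ vertical lines directed downwards, with a node of degree one at both ends of each line. Replace the crossing of row $i$ and column $j$ by two nodes $\mu_{ij},\sigma_{ij}$ and a \emph{middle arc} $(\mu_{ij},\sigma_{ij})$. The arcs arriving from the left and from above end in $\mu_{ij}$. The arcs leaving to the right and downwards start in $\sigma_{ij}$.

The resulting network is planar and has $q:=3k^2+2k$ arcs. Its $2k^2$ \emph{inner nodes} $\mu_{ij},\sigma_{ij}$ have degree three, and every arc has an inner endpoint. Each arc $e$ receives a list
\[
S_e:=\begin{cases}
\{0,1,\dots,h-1\} & \text{if $e$ is horizontal},\\
\{0,h,\dots,(h-1)h\} & \text{if $e$ is vertical},\\
\{a+ha\colon 0\leq a<h\} & \text{if } e=(\mu_{ii},\sigma_{ii}),\\
\{a+hb\colon a,b\text{ adjacent in }H\} & \text{if } e=(\mu_{ij},\sigma_{ij}),\ i\neq j.
\end{cases}
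\]
Put $R:=h^2$. A \emph{selection} $f$ assigns an integer $f_e\in[-R,R]$ to each arc. Its \emph{excess} $\ex_f(\nu)$ at a node $\nu$ is the outflow minus the inflow. A selection is \emph{valid} if $f_e\in S_e$ for all arcs and $\ex_f(\nu)=0$ for all inner nodes.

\begin{lem}\label{lem:lists}
There is a valid selection if and only if $H$ has a $k$-clique.
\end{lem}
\begin{proof}
Let $f$ be valid. If the values $a,hb$ enter $\mu_{ij}$ and the values $a',hb'$ leave $\sigma_{ij}$, then $a+hb=a'+hb'$. Hence $a=a'$ and $b=b'$. So all horizontal arcs of row $i$ carry one value $a_i$, and all vertical arcs of column $j$ carry one value $hb_j$. The middle arcs with $i=j$ force $a_i=b_i$. The other middle arcs then force $a_i$ and $a_j$ to be adjacent for $i\neq j$.

Conversely, given a clique $\{a_1,\dots,a_k\}$, send $a_i$ units along row $i$ and $ha_j$ units along column $j$.
\end{proof}

\subsection{From Flows to Closed Sets}

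Let $M:=2R+1$. For each inner node $\nu$ we take a \emph{cylinder} $Z_\nu$. Its vertices are the pairs $(p,\ell)$ with \emph{position} $p\in\Z/3M\Z$ and \emph{level} $\ell\in\{1,\dots,2M\}$. Its arcs are
\[
(p,\ell)\to(p,\ell+1)\quad\text{and}\quad(p,\ell)\to(p+1,\ell+1)\qquad\text{for }\ell<2M.
\]
Let $e_0,e_1,e_2$ be the arcs of $\Gamma$ at $\nu$ in clockwise order. Each vertex on level $1$ can be written uniquely as $(rM+z,1)$ with $r\in\{0,1,2\}$ and $-R\leq z\leq R$. It represents an outflow of $z$ along $e_r$. We name it $[e_r,z]$ if $e_r$ leaves $\nu$, and $[e_r,-z]$ if $e_r$ enters $\nu$.

The digraph $D=(V,E)$ is obtained from the disjoint union of the cylinders by identifying vertices with the same name. The vertices $[e,z]$ are the \emph{selectors} of $e$. No arc enters a selector.

\begin{lem}\label{lem:planar}
The digraph $D$ is simple, acyclic and planar.
\end{lem}
\begin{proof}
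Only vertices on level $1$ are identified, and every arc increases the level. Hence $D$ is simple and acyclic.

Draw $(p,\ell)$ on the circle of radius $1/\ell$ at the clockwise angle $2\pi(p-\ell/2)/(3M)$. The arcs between two consecutive levels form a zigzag cycle, which can be drawn without crossings in the annulus between the two circles. Thus $Z_\nu$ is drawn in a disc, with level $1$ on the boundary in clockwise order.

Place a small copy of this disc at $\nu$ in the drawing of $\Gamma$, with the selectors of $e_r$ facing $e_r$. Let $e$ be an arc with two inner endpoints. The names $[e,-R],\dots,[e,R]$ appear clockwise on the disc at its tail and counterclockwise on the disc at its head. Equal names can therefore be joined by disjoint curves in a thin band along $e$. Contracting these curves gives $D$.
\end{proof}

Next we define a cost $\gamma$ on $V$. Within each cylinder, every vertex costs $2$, and the vertex $(rM+z,1)$ costs an additional $3z^2$. When two vertices are identified, their costs are added. Finally, each selector $[e,z]$ with $z\notin S_e$ costs an additional $1$.

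For a selection $f$, let $U(f)$ be the set of vertices reachable from the selectors $[e,f_e]$. It is the smallest closed set containing them, and it contains no other selector.

\begin{lem}\label{lem:square}
Let $\gamma_0:=2k^2(9M^2+3M)$. Every selection $f$ satisfies
\[
\gamma(U(f))=\gamma_0+\sum_{\nu\text{ inner}}\ex_f(\nu)^2+|\{e\colon f_e\notin S_e\}|.
\]
In particular, $\gamma(U(f))\geq\gamma_0$, with equality if and only if $f$ is valid.
\end{lem}
\begin{proof}
Fix an inner node $\nu$, and let $z_0,z_1,z_2$ be the outflows of $f$ along $e_0,e_1,e_2$. Then $\ex_f(\nu)=z_0+z_1+z_2$. Since no arc enters a selector, $U(f)\cap Z_\nu$ is the set of vertices of $Z_\nu$ reachable from the three vertices $(p_r,1)$, where $p_r=rM+z_r$.

With indices modulo $3$, the clockwise distance from $p_r$ to $p_{r+1}$ is
\[
g_r=M+z_{r+1}-z_r\in\{1,\dots,2M-1\}.
\]
On level $\ell$, the vertex $(p_r,1)$ reaches the positions $p_r,\dots,p_r+\ell-1$. So exactly $\min\{g_r,\ell\}$ of the $g_r$ positions $p_r,\dots,p_{r+1}-1$ are reached by one of the three vertices. We have
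\[
2\sum_{\ell=1}^{2M}\min\{g_r,\ell\}=(4M+1)g_r-g_r^2,\qquad \sum_rg_r=3M,
\]
and
\[
\sum_rg_r^2=3M^2+\sum_r(z_{r+1}-z_r)^2=3M^2+3\sum_rz_r^2-\Bigl(\sum_rz_r\Bigr)^2.
\]
Consequently,
\[
2\,|U(f)\cap Z_\nu|+3\sum_rz_r^2=9M^2+3M+\ex_f(\nu)^2.
\]
The left-hand side is the cost that $Z_\nu$ contributes to $U(f)$. Summing over the inner nodes and adding the costs for violated lists proves the claim.
\end{proof}

\begin{example}
Consider a single cylinder with $R=1$ and $M=3$, so that $9M^2+3M=90$. The outflows $(0,0,0)$ reach $45$ vertices and cost $90$. The outflows $(1,-1,0)$ reach $42$ vertices, as shown in Figure~\ref{fig}, and cost $84+6=90$. The outflows $(1,0,0)$ have excess $1$. They reach $44$ vertices and cost $88+3=91$.
\end{example}

\begin{figure}[htb]\centering
\begin{tikzpicture}[x=9mm,y=-6mm]
\foreach \lev in {1,...,5}{\foreach \pp in {0,...,8}{
 \draw[gray,->,shorten >=3pt] (\pp-0.5*\lev,\lev) -- (\pp-0.5*\lev-0.5,\lev+1);
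 \draw[gray,->,shorten >=3pt] (\pp-0.5*\lev,\lev) -- (\pp-0.5*\lev+0.5,\lev+1);}}
\foreach \lev in {1,...,6}{\foreach \pp in {0,...,8}{
 \draw[fill=white] (\pp-0.5*\lev,\lev) circle (2.5pt);}}
\foreach \src in {1,2,6}{\foreach \lev in {1,...,6}{\foreach \jj in {1,...,\lev}{
 \pgfmathtruncatemacro{\pp}{mod(\src+\jj-1,9)}
 \fill (\pp-0.5*\lev,\lev) circle (2.5pt);}}}
\foreach \pp in {0,...,8}{\node at (\pp-0.5,0.4) {\scriptsize\pp};}
\end{tikzpicture}
\caption{The cylinder for $M=3$, cut open, with level $1$ at the top. The rightmost arcs wrap around to position $0$. The black vertices are reachable from the positions $1$, $2$ and $6$.}\label{fig}
\end{figure}

It remains to force one selector per arc.

\begin{lem}\label{lem:reduction}
Given $H$ and $k$, one can construct in time $2^{O(k^2)}h^{O(1)}$ a PEC instance of size $2^{O(k^2)}h^{O(1)}$ that has a solution if and only if $H$ has a $k$-clique.
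\end{lem}
\begin{proof}
Number the arcs of $\Gamma$ from $0$ to $q-1$. For a selector $v$ of arc number $i$, put $\alpha(v):=1$ and $\beta(v):=2^i$. Both functions are zero on all other vertices. With $B:=\gamma(V)+1$, let
\[
w:=\gamma+B\alpha+B^2\beta,\qquad T:=\gamma_0+Bq+B^2(2^q-1).
\]
The weights are positive. Since $\gamma(V)=O(k^2M^3)$ and $\beta(V)\leq M2^q$, the size and the construction time are as stated.

For every $U\subseteq V$, the numbers $\gamma(U)$, $\alpha(U)$, $\gamma_0$ and $q$ lie in $\{0,\dots,B-1\}$. Hence $w(U)=T$ if and only if
\begin{equation}\label{eq:three}
\gamma(U)=\gamma_0,\qquad\alpha(U)=q,\qquad\beta(U)=2^q-1.
\end{equation}
If $f$ is valid, then the closed set $U(f)$ satisfies~\eqref{eq:three} by Lemma~\ref{lem:square}.

Conversely, let a closed set $U$ satisfy~\eqref{eq:three}. Its selectors express $2^q-1$ as a sum of $q$ powers of two. If two of these powers were equal, repeated merging of equal terms would give a binary representation of $2^q-1$ with fewer than $q$ ones. So $U$ contains exactly one selector $[e,f_e]$ of each arc $e$. As $U$ is closed, $U(f)\subseteq U$, and thus $\gamma(U(f))\leq\gamma_0$. By Lemma~\ref{lem:square}, $f$ is valid. Lemmas~\ref{lem:lists} and~\ref{lem:planar} complete the proof.
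\end{proof}

\begin{thm}\label{thm:pec}
PEC cannot be solved in time $W^{O(1)}$ unless $\FPT=\Wone$. It cannot be solved in time $W^{o(\sqrt{\log W})}$ unless ETH fails.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:reduction}, an algorithm of the first kind decides the clique problem in time $2^{O(k^2)}h^{O(1)}$.

For the second claim, take a graph with $n$ vertices and divide them into $k=\lceil n^{1/3}\rceil$ groups of size at most $\lceil n^{2/3}\rceil$. Let $H$ have one vertex for each proper $3$-coloring of each group. Join two colorings if they belong to different groups and together form a proper coloring. Then $H$ has a $k$-clique if and only if the given graph is $3$-colorable.

Both $k^2$ and $\log h$ are in $O(n^{2/3})$. Lemma~\ref{lem:reduction} therefore gives, in time $2^{O(n^{2/3})}$, an equivalent PEC instance with $\log W=O(n^{2/3})$. An algorithm of the second kind solves it in time $2^{o(n)}$.
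\end{proof}

The reductions below solve PEC through polynomially many instances of size $W^{O(1)}$. Such reductions preserve both lower bounds.

\subsection{Supported Nondominated Vectors}\label{sec:vectors}

\begin{thm}\label{thm:hard}
Consider the bi-objective problem over~\eqref{eq:closure} with $D$ planar and costs encoded in unary. Unless $\FPT=\Wone$, no output-polynomial time algorithm determines $\Y_S$. Unless ETH fails, no algorithm determines it in time $I^{o(\sqrt{\log I})}$, where $I$ is the combined size of input and output.

The same holds for the bi-objective minimum $s$-$t$ cut problem with nonnegative unary costs in digraphs that become planar when $s$ and $t$ are deleted.
\end{thm}
\begin{proof}
Given a PEC instance, take the objectives $w^\top x$ and $-w^\top x$. Every closed set is optimal for $\lambda=(1,1)^\top$, so
\[
\Y_S=\{(w(U),-w(U))^\top\colon U\text{ closed}\}.
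\]
This set has at most $W+1$ elements, and hence $I=W^{O(1)}$. It contains $(T,-T)^\top$ if and only if the instance has a solution. Now apply Theorem~\ref{thm:pec}.

For cuts, give every arc of $D$ the cost $(W+1,W+1)^\top$. For each $v\in V$, add an arc $(v,t)$ of cost $(w(v),0)^\top$ and an arc $(s,v)$ of cost $(0,w(v))^\top$. If $U$ is closed, the arcs leaving $U\cup\{s\}$ cost $(w(U),W-w(U))^\top$. Otherwise both costs exceed $W$, and the cut is dominated. So the supported vectors are exactly those of the closed sets, and we conclude as before.
\end{proof}

If planarity is dropped, the assumption $\mathbf{P}\neq\mathbf{NP}$ suffices, by the reduction in~\cite{JN}. Let $H$ have $m'\geq\binom k2$ edges. Take one node of weight $m'+1$ for each vertex and one node of weight $1$ for each edge, with arcs from each edge to its endpoints. A closed set of weight $(m'+1)k+\binom k2$ is then a $k$-clique together with its edges.

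\subsection{Minimum Bisection and Densest Subgraphs}

A \emph{bisection} divides the vertices of an undirected graph into two sets of equal size. Its \emph{width} is the number of edges between them. The \emph{densest $k$-subgraph} problem asks for a set of vertices of given cardinality that induces the largest number of edges. The cardinality is part of the input.

In both reductions, closedness is expressed by an edge count together with a linear function of $U$. We try all values of that function and merge it into the vertex weights. Throughout, $(D,w,T)$ is a PEC instance and $m:=|E|$.

\begin{thm}\label{thm:bisection}
Minimum bisection on unweighted planar graphs with $n$ vertices cannot be solved in polynomial time unless $\FPT=\Wone$, and cannot be solved in time $n^{o(\sqrt{\log n})}$ unless ETH fails.
\end{thm}
\begin{proof}
Let $\Delta(v)$ be the indegree minus the outdegree of $v$. Then $\Delta(U)=|\delta^-(U)|-|\delta^+(U)|\in[-m,m]$. The number of arcs with exactly one end in $U$ is
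\[
\operatorname{cut}(U)=\Delta(U)+2\,|\delta^+(U)|.
\]
Put $\omega:=(2m+1)w+\Delta$, which is positive, and $T_s:=(2m+1)T+s$ for $s\in\{0,\dots,m\}$. Then $\omega(U)=T_s$ holds if and only if $w(U)=T$ and $\Delta(U)=s$. Hence the PEC instance has a solution if and only if, for some $s$,
\begin{equation}\label{eq:cut}
\text{there is a set $U\subseteq V$ with }\omega(U)=T_s\text{ and }\operatorname{cut}(U)\leq s.
\end{equation}

Let $\Omega:=\omega(V)$ and fix $s$ with $T_s\leq\Omega$, as~\eqref{eq:cut} fails for the other values. Forget the directions in $D$. Add two isolated vertices $a,a'$ with $\omega(a):=2\Omega-T_s$ and $\omega(a'):=\Omega+T_s$. Then attach $(m+1)\omega(v)-1$ new leaves to every $v\in V\cup\{a,a'\}$. The resulting graph is planar and has $4(m+1)\Omega=W^{O(1)}$ vertices. We claim that it has a bisection of width at most $s$ if and only if~\eqref{eq:cut} holds.

If $U$ is as in~\eqref{eq:cut}, then $U\cup\{a\}$ together with its new leaves is one side of such a bisection.

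Conversely, take a bisection of width at most $s$. Let $U'$ consist of the vertices of $V\cup\{a,a'\}$ on the side of $a$. At most $s\leq m$ new leaves are separated from their neighbors. So the size $2(m+1)\Omega$ of this side differs from $(m+1)\omega(U')$ by at most $m$, which forces $\omega(U')=2\Omega$. Since $\omega(a)+\omega(a')=3\Omega$, we have $a'\notin U'$. Therefore $U'\setminus\{a\}$ satisfies~\eqref{eq:cut}.

Thus at most $m+1$ bisection instances decide the PEC instance, and Theorem~\ref{thm:pec} applies.
\end{proof}

\begin{thm}\label{thm:densest}
Densest $k$-subgraph on unweighted planar graphs with $n$ vertices and maximum degree five cannot be solved in polynomial time unless $\FPT=\Wone$, and cannot be solved in time $n^{o(\sqrt{\log n})}$ unless ETH fails.
\end{thm}
\begin{proof}
Let $\Delta^+(v)$ be the outdegree of $v$. The number of arcs inside $U$ is
\[
\eta(U)=\Delta^+(U)-|\delta^+(U)|.
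\]
Put $\omega:=(m+1)w+\Delta^+$ and $T_s:=(m+1)T+s$ for $s\in\{0,\dots,m\}$. Then $\omega(U)=T_s$ holds if and only if $w(U)=T$ and $\Delta^+(U)=s$. Hence the PEC instance has a solution if and only if, for some $s$,
\begin{equation}\label{eq:dense}
\text{there is a set $U\subseteq V$ with }\omega(U)=T_s\text{ and }\eta(U)\geq s.
\end{equation}

\textit{Construction:} Let $c:=2m+3$. Replace each $v\in V$ by a \emph{tube} with vertices $(p,\ell)$, where $p\in\Z/c\Z$ and $1\leq\ell\leq c^2\omega(v)$. Join $(p,\ell)$ to $(p,\ell+1)$ and $(p+1,\ell+1)$ whenever these exist. On the first and on the last level, also join consecutive positions. The tube is $4$-regular and has $c^3\omega(v)$ vertices. As in Lemma~\ref{lem:planar}, it can be drawn in a disc with the first level on the boundary.

For each arc of $D$, add one \emph{link} edge between the first levels of the two tubes. Use each vertex at most once, and follow the cyclic order of the arcs in a plane drawing of $D$. The resulting graph is planar, has maximum degree at most five, and has $W^{O(1)}$ vertices.

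Let $\kappa:=c^3T_s$. We claim that some set of $\kappa$ vertices induces at least $2\kappa+s$ edges if and only if~\eqref{eq:dense} holds. If $U$ is as in~\eqref{eq:dense}, the union of its tubes is such a set.

\textit{Converse:} Let $U^*$ be such a set. Call an edge \emph{cut} if exactly one of its ends is in $U^*$. Let $\theta$ be the total number of cut edges within the tubes, and let $\eta^*\leq m$ be the number of links inside $U^*$. Then $U^*$ induces $2\kappa-\theta/2+\eta^*$ edges, so
\begin{equation}\label{eq:links}
\eta^*-\theta/2\geq s\qquad\text{and hence}\qquad\theta\leq2m<c.
\end{equation}

Each tube contains $c$ \emph{straight} paths, on which $p$ is constant, and $c$ \emph{slanted} paths, on which $p-\ell$ is constant modulo $c$. These $2c$ paths run through all levels and are edge-disjoint. Any $c$ consecutive vertices of a path of one type meet all paths of the other type.

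By~\eqref{eq:links}, each tube has a path of each type without a cut edge. These two paths meet, so they lie both inside or both outside $U^*$. Let $U$ be the set of those $v$ for which they lie inside. Call a vertex of a tube \emph{stray} if it lies on the opposite side from these two paths. Then none of the $2c$ paths has $c$ consecutive stray vertices.

It follows that every stray vertex is among the $c$ vertices before or the $c$ vertices after some cut edge of its straight path. So there are at most $2c\theta<c^3$ stray vertices in total. Thus $|\kappa-c^3\omega(U)|<c^3$, which gives $\omega(U)=T_s$.

Both paths through a stray vertex contain a cut edge, and distinct vertices of a first level lie on distinct paths. Hence at most $\theta/2$ stray vertices lie on first levels. A link inside $U^*$ either belongs to an arc inside $U$ or has a stray end, and each vertex meets at most one link. Therefore $\eta^*\leq\eta(U)+\theta/2$, and~\eqref{eq:links} gives $\eta(U)\geq s$. This proves the claim, and Theorem~\ref{thm:pec} applies.
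\end{proof}

\section{Finding all Supported Solutions and Vectors}\label{sec:alg}

In this section $d$ is fixed. As in~\cite{KS}, we proceed in two phases. The first computes weight vectors that cover all supported solutions. The second treats each weighted sum problem separately.

\subsection{Arbitrary Totally Unimodular Matrices}

For a weight vector $\lambda$, let $\X_\lambda$ be the set of minimizers of $\lambda^\top Cx$ over $\X$. By complementary slackness with a fixed optimal dual solution, $\X_\lambda$ arises from $\X$ by turning certain inequalities into equations. So it has the form~\eqref{motu} with the same matrix $A$, and its bounds can be computed in polynomial time.

\begin{lem}\label{lem:weights}
In time polynomial in $L+|\Y_S|$, one can compute a set $\Lambda$ of strictly positive weight vectors with $\X_S=\bigcup_{\lambda\in\Lambda}\X_\lambda$.
\end{lem}
\begin{proof}
For fixed $d$, the vertices of the upper image of a bounded multi-objective linear program can be computed in output-polynomial time~\cite{BM}. Applied to the linear relaxation, this gives the at most $|\Y_S|$ vertices of $\mathcal{P}$. Each facet of $\mathcal{P}$ is spanned by $d$ elements chosen from the vertices and the unit directions. So we can compute an inner normal of each facet in polynomial time. These normals are nonnegative.

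Let $\Lambda$ consist of all strictly positive sums of at most $d$ of the normals. Clearly $\X_\lambda\subseteq\X_S$ for $\lambda\in\Lambda$. Now let $x$ be optimal for a strictly positive $\lambda'$. By Carath\'eodory's theorem, $\lambda'$ is a positive combination of at most $d$ normals of facets containing $Cx$. The sum $\lambda$ of these normals is strictly positive as well, and $x\in\X_\lambda$.
\end{proof}

\begin{lem}\label{lem:solutions}
For every instance of~\eqref{motu} with fixed $d$, the set $\X_S$ can be determined in output-polynomial time.
\end{lem}
\begin{proof}
Compute $\Lambda$ by Lemma~\ref{lem:weights}, noting that $|\Y_S|\leq|\X_S|$. List each $\X_\lambda$ by fixing the variables one after another. Two linear programs give the range of the next variable. By total unimodularity, each integer in this range extends to an element of $\X_\lambda$, so the search has no dead ends. Finally, remove duplicates by sorting.
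\end{proof}

\subsection{Support Graphs of Bounded Treewidth}

Fix $\lambda\in\Lambda$ and $x^0\in\X_\lambda$. For an integer $r\geq1$, let
\[
Y_r:=\{Cx\colon x\in\X_\lambda,\ \|x-x^0\|_\infty\leq r\}.
\]
The following stopping rule removes the dependence on the magnitude of the bounds.

\begin{lem}\label{lem:stop}
If $|Y_r|\leq r$, then $Y_r=C\X_\lambda$.
\end{lem}
\begin{proof}
Every integer vector in the kernel of a totally unimodular matrix is a sum of $\{0,\pm1\}$-vectors in the kernel whose nonzero entries agree with it in sign~\cite[Chapter~3]{Onn}. Given $x\in\X_\lambda$, apply this to the matrix $(A\ \ {-I})$ and the vector $(x-x^0,A(x-x^0))$. We obtain summands $(g_i,Ag_i)$.

For any set $J$ of indices, the point $x^J:=x^0+\sum_{i\in J}g_i$ lies componentwise between $x^0$ and $x$. Likewise, $Ax^J$ lies between $Ax^0$ and $Ax$. Hence $x^J\in\X_\lambda$, and $\|x^J-x^0\|_\infty\leq|J|$.

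Let $J_0:=\{i\colon Cg_i\neq0\}$. If $|J_0|\leq r$, then $Cx=Cx^{J_0}\in Y_r$. Otherwise, choose $r$ indices from $J_0$ and a vector $\xi$ with $\xi^\top Cg_i\neq0$ for all of them. Start with the set $J$ of chosen indices for which this number is negative. Then change the membership in $J$ of each chosen index once. Every change increases $\xi^\top Cx^J$. This gives $r+1$ distinct vectors in $Y_r$, a contradiction.
\end{proof}

\begin{lem}\label{lem:dp}
Let $G(A)$ have treewidth at most a constant $\tau$. Then $Y_r$ can be computed, with one preimage for each vector, in time polynomial in $L$, $r$ and $|Y_r|$.
\end{lem}
\begin{proof}
Translate $x^0$ to the origin and intersect the variable bounds of $\X_\lambda$ with $[-r,r]$. Compute a nice tree decomposition of $G(A)$ of width at most $\tau$ with empty bags at the root and the leaves~\cite{Bodlaender,Cygan}. At a tree node, call a row or variable \emph{forgotten} if it occurs in a bag below the node but not in its own bag.

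A \emph{partial solution} assigns values within the bounds to the forgotten variables and the variables in the bag, and satisfies all forgotten rows. Its \emph{state} consists of the values of the variables in the bag and, for each row $i$ in the bag, the sum of $a_{ij}x_j$ over the forgotten variables. Its \emph{outcome} is the contribution of the forgotten variables to $Cx$. Each node has at most $(2nr+1)^{\tau+1}$ states. The transitions depend only on states:
\begin{itemize}
\item An introduced variable takes any admissible value, and an introduced row starts with sum $0$.
\item Forgetting a variable adds its contribution to the row sums and to the outcome.
\item A row may be forgotten if its sum plus the contribution of the variables in the bag satisfies its bounds.
\item A join combines two states with equal variable values and adds their row sums and outcomes.
\end{itemize}

A bottom-up pass, ignoring outcomes, finds the states that occur. A top-down pass then marks as \emph{useful} those from which the root can be reached by transitions among occurring states.

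Fix a useful state, a sequence of transitions from it to the root, and partial solutions for the other inputs of these transitions. This completes every partial solution with that state to a feasible solution, and it adds the same vector to each outcome. Hence a useful state has at most $|Y_r|$ distinct outcomes.

The occurring inputs of a transition into a useful state are useful. So a second bottom-up pass computes the outcome sets of all useful states, with at most $|Y_r|^2$ vector additions per transition. The root yields $Y_r$, and back pointers yield the preimages.
\end{proof}

\begin{algorithm}[htb]
\KwData{An instance of \eqref{motu} whose support graph has treewidth at most $\tau$}
\KwResult{The set $\Y_S$}
Compute $\Lambda$ by Lemma~\ref{lem:weights} and set $Y=\varnothing$\;
\For{$\lambda\in\Lambda$}{
 Compute the bounds of $\X_\lambda$ and a point $x^0\in\X_\lambda$\;
 Set $r=1$ and compute $Y_r$ by Lemma~\ref{lem:dp}\;
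 \While{$|Y_r|>r$}{Set $r=|Y_r|$ and compute $Y_r$ for the new value of $r$\;}
 $Y=Y\cup Y_r$\;
}
\Return $Y$\;
\caption{FindAllSupportedVectors}\label{algo}
\end{algorithm}

\begin{thm}\label{thm:algorithm}
For fixed $d$ and $\tau$, Algorithm~\ref{algo} determines $\Y_S$ in deterministic output-polynomial time on all instances whose support graph has treewidth at most $\tau$.
\end{thm}
\begin{proof}
\textit{Correctness:} By Lemma~\ref{lem:stop}, the inner loop ends with $Y_r=C\X_\lambda$. By Lemma~\ref{lem:weights}, the union of these sets is $\Y_S$.

\textit{Run-time:} We always have $Y_r\subseteq\Y_S$. For each $\lambda$, the value $r$ therefore increases strictly and never exceeds $|\Y_S|$. Lemmas~\ref{lem:weights} and~\ref{lem:dp} give the bound.
\end{proof}

In particular, Theorem~\ref{thm:algorithm} covers integer flows with arbitrary capacities in networks of bounded treewidth. We can now state the classification.

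\begin{thm}\label{thm:dichotomy}
Assume $\FPT\neq\Wone$. Let $\G$ be a minor-closed class of graphs and let $d\geq2$ be fixed. The supported nondominated vectors of $\mathrm{MOTU}(\G)$ with $d$ objectives can be determined in output-polynomial time if and only if $\G$ omits some planar graph.
\end{thm}
\begin{proof}
If $\G$ omits a planar graph, it has bounded treewidth~\cite{RS}, and Theorem~\ref{thm:algorithm} applies. Otherwise $\G$ contains the support graph of~\eqref{eq:closure} for every planar $D$. Then Theorem~\ref{thm:hard} applies, after adding $d-2$ zero objectives.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed number of objectives, total unimodularity suffices to list the supported efficient solutions in output-polynomial time. Unless $\FPT=\Wone$, it does not suffice for the supported nondominated vectors. Among minor-closed classes of support graphs, bounded treewidth is the exact boundary. The planar instances behind this result also exclude, under the same assumption, polynomial time algorithms for planar minimum bisection and planar densest $k$-subgraph.

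The reduction uses weights exponential in $k^2$ and therefore does not give $\mathbf{NP}$-hardness. We do not know whether PEC and the two planar graph problems are $\mathbf{NP}$-hard or solvable in quasi-polynomial time.

Future work could also classify matrices by the regular matroid of $(A\ \ I)$, which distinguishes flows from node potentials. Our hard instances give cographic matroids of graphs that become planar after one vertex is deleted. For flows with unary data, on the other hand, a prescribed cost can be tested in randomized polynomial time through exact matching~\cite{MVV}, so the present reduction should not be expected to carry over. It would be interesting to know whether these cographic matroids are the only obstruction.

\begin{thebibliography}{99}\small
\bibitem{Aprile} M.~Aprile, S.~Fiorini, G.~Joret, S.~Kober, M.~T.~Seweryn, S.~Weltge, Y.~Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. \emph{SODA}, 2025.
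\bibitem{Bodlaender} H.~L.~Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{BCW} H.~L.~Bodlaender, G.~Cornelissen, M.~van der Wegen. Problems hard for treewidth but easy for stable gonality. \emph{WG}, 2022.
\bibitem{BEMM} F.~B\"okler, M.~Ehrgott, C.~Morris, P.~Mutzel. Output-sensitive complexity of multiobjective combinatorial optimization. \emph{J. Multi-Criteria Decis. Anal.} 24, 2017.
\bibitem{BM} F.~B\"okler, P.~Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. \emph{ESA}, 2015.
\bibitem{CP} D.~G.~Corneil, Y.~Perl. Clustering and domination in perfect graphs. \emph{Discrete Appl. Math.} 9, 1984.
\bibitem{Cygan} M.~Cygan, F.~V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
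\bibitem{FKM} K.~Fox, P.~N.~Klein, S.~Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. \emph{STOC}, 2015.
\bibitem{GJS} M.~R.~Garey, D.~S.~Johnson, L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{JKLS} K.~Jansen, M.~Karpinski, A.~Lingas, E.~Seidel. Polynomial time approximation schemes for Max-Bisection on planar and geometric graphs. \emph{SIAM J. Comput.} 35, 2005.
\bibitem{JN} D.~S.~Johnson, K.~A.~Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{JYP} D.~S.~Johnson, M.~Yannakakis, C.~H.~Papadimitriou. On generating all maximal independent sets. \emph{Inform. Process. Lett.} 27, 1988.
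\bibitem{KB} J.~M.~Keil, T.~B.~Brecht. The complexity of clustering in planar graphs. \emph{J. Combin. Math. Combin. Comput.} 9, 1991.
\bibitem{KS} D.~K\"onen, M.~Stiglmayr. An output-polynomial time algorithm to determine all supported efficient solutions for multi-objective integer network flow problems. arXiv preprint, 2023.
\bibitem{Marx} D.~Marx. On the optimality of planar and geometric approximation schemes. \emph{FOCS}, 2007.
\bibitem{MV} N.~Megiddo, U.~Vishkin. On finding a minimum dominating set in a tournament. \emph{Theoret. Comput. Sci.} 61, 1988.
\bibitem{MVV} K.~Mulmuley, U.~V.~Vazirani, V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.
\bibitem{Onn} S.~Onn. \emph{Nonlinear Discrete Optimization}. European Mathematical Society, 2010.
\bibitem{PS} C.~H.~Papadimitriou, M.~Sideri. The bisection width of grid graphs. \emph{Math. Systems Theory} 29, 1996.
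\bibitem{Picard} J.-C.~Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22, 1976.
\bibitem{RS} N.~Robertson, P.~D.~Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B} 41, 1986.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\end{document}
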